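\documentclass[11pt,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\WW}{\mathcal{W}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Phaseless point observability of a 1D Schr\"odinger equation\\ with a moving wall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the probability density at one point determines the state of a quantum particle in a box. For a box at rest it does not. If one wall recedes with constant speed $0<\varepsilon\le\pi$, the density at any interior point, recorded during any positive time, determines every $H_0^1$ state up to a constant phase. The recovery is Lipschitz stable under an energy bound. The same holds, at a given point, for a generic wall motion of class $H^2$. For a constant speed $\varepsilon\neq0$, the density at the point $a$ distinguishes all finite mixtures of $H_0^1$ states if and only if $a\varepsilon/\pi$ is irrational. The main tool is a gap theorem of Fabry type for Hermitian products of lacunary series.
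\end{abstract}

\section{Introduction}

Fix a time $\tau>0$ and a point $a\in(0,1)$. Let $\ell:[0,\tau]\to(a,\infty)$ describe the position of a wall, with $\ell(0)=1$. We study the system
\begin{equation}\label{Smov}\tag{$S_{\text{moving}}$}
\left\{\begin{array}{ll}
iu_t+u_{xx}=0 & 0<x<\ell(t),\\
u(0,t)=u(\ell(t),t)=0\qquad & 0\le t\le\tau,\\
u(x,0)=u_0(x) & 0<x<1.
\end{array}\right.
\end{equation}
For $\ell(t)=1+\varepsilon t$, Hoang \cite[Theorem 2.5]{Hoang} found that the motion of the wall makes the point observation $u(a,\cdot)$ exactly observable:
\begin{equation}\label{eq:linear-obs}
\int_0^\tau|u(a,t)|^2\,dt\;\approx\;\norm{u_0}_{L_2(0,1)}^2 .
\end{equation}
(This requires $a\varepsilon\notin\pi\ZZ$, see Remark~\ref{rem:resonant}.) Thus the complex signal $u(a,t)$ determines $u_0$. Position measurements, however, only give access to the density $|u(a,t)|^2$, and from the density \eqref{eq:linear-obs} extracts only the size of $u_0$. Does the density at $a$ determine the state itself?

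For a wall at rest the answer is negative at every point. For moving walls we prove estimates of the form
\begin{equation}\label{eq:intro}
k\min_{|\zeta|=1}\norm{u_0-\zeta v_0}_{L_2}^2
\;\le\;\int_0^\tau\bigl(|u(a,t)|-|v(a,t)|\bigr)^2dt
\;\le\;K\min_{|\zeta|=1}\norm{u_0-\zeta v_0}_{L_2}^2
\end{equation}
for pairs of solutions of bounded mean energy. They hold for every $\tau>0$ when $\ell(t)=1+\varepsilon t$ and the number $a\varepsilon/\pi$ is irrational, or is nonzero and of modulus less than one (Theorem~\ref{thm:linear}). The lower estimate also holds for a generic wall of class $H^2$ (Theorem~\ref{thm:generic}). Mixed states are treated in Theorem~\ref{thm:mixed}.

We work on a fixed interval by means of the classical substitution (see e.g.\ \cite{MD})
\begin{equation}\label{eq:gauge}
u(x,t)=\ell(t)^{-1/2}\,e^{i\ell'(t)x^2/(4\ell(t))}\,w\bigl(x/\ell(t),t\bigr),
\end{equation}
which turns \eqref{Smov} into
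\begin{equation}\label{Sfix}\tag{$S_{\text{fixed}}$}
\left\{\begin{array}{l}
iw_t+\ell^{-2}w_{yy}=\frac14\ell\ell''y^2w,\qquad 0<y<1,\\
w(0,t)=w(1,t)=0,\\
w(y,0)=w_0(y):=e^{-i\ell'(0)y^2/4}u_0(y).
\end{array}\right.
\end{equation}
For a linear wall the potential vanishes, and we recover the explicit solution of Doescher and Rice \cite{DR}. After a change of time, the observation is then a series with frequencies $\lambda_n=n^2+\alpha n$, $n\in\ZZ\setminus\{0\}$, where $\alpha=a\varepsilon/\pi$. Its squared modulus has the frequencies $\lambda_n-\lambda_m$. For irrational $\alpha$, the number of these in $[-X,X]$ is of order $X\log X$. They are too dense for Ingham's inequality on any bounded interval.

We overcome this with Theorem~\ref{thm:gap}: a finite sum $\sum f_j\overline{g_j}$ of products of absolutely convergent gap series cannot vanish on an interval unless it vanishes on the whole line. The proof borrows two known devices. One is Agmon's use of bounded approximations to an exponential weight \cite{Agmon}. The other is the $N$-fold convolution behind Ehrenpreis' cut-off functions \cite[Chapter 1]{Hormander}. We pass from uniqueness to \eqref{eq:intro} by a compactness--uniqueness argument in the manner of \cite{BLR}. It is applied to the linearised measurement, as is usual in finite-dimensional phase retrieval \cite{BCMN}. This step gives no explicit value for $k$.

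\smallskip

The closest results in control theory concern observations that include the phase. Jaming and Komornik \cite[Theorem 3.1]{JK} observe periodic solutions along segments of non-integer slope. Haak, Jaming, Wang and Wang \cite{HJWW} treat a class of curved trajectories, and Lemma~\ref{lem:admissible} below is an elementary instance of their oscillatory integral approach.

Phase retrieval for the Schr\"odinger equation has been studied with much larger observation sets. On the line, Jaming \cite{Jaming} and Pineau, Ramos and Taylor \cite{PRT} use the density at all positions. In a box at rest, Mouritzen and M\o lmer \cite{MM} reconstruct the density matrix from the evolution of the density on the whole box. Finite graphs are considered in \cite{JM}. Christ, Pineau and Taylor \cite{CPT} prove stable phase retrieval for certain lacunary series whose modulus is known on a full period. Lemma~\ref{lem:irrational} uses their idea of reading products of coefficients from distinct frequency differences. We know of no earlier result in which the density at a single point, over an arbitrarily short time, determines a general state of finite energy.

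\section{Main Results}

We first specify the walls and the solutions. Let
\[
\WW=\bigl\{\ell\in H^2(0,\tau;\RR):\ \ell(0)=1,\ \min\ell>a\bigr\},
\]
with the topology of $H^2$. It is open in a closed affine subspace, hence a Baire space. We write $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L_2(0,1)$, the latter being linear in its first argument. Let $U(s)=e^{is\partial_y^2}$ be the Dirichlet Schr\"odinger group on $(0,1)$, and let $s(t)=\int_0^t\ell(r)^{-2}dr$. We understand \eqref{Sfix} in the integral form
\begin{equation}\label{eq:duhamel}
w(t)=U(s(t))w_0-\tfrac i4\int_0^t\ell(r)\ell''(r)\,U\bigl(s(t)-s(r)\bigr)\bigl[y^2w(r)\bigr]\,dr .
\end{equation}
On both $X=L_2(0,1)$ and $X=H_0^1(0,1)$, the group $U$ is isometric and multiplication by $y^2$ is bounded. Picard iteration therefore gives a unique solution $w\in C([0,\tau];X)$, and
\begin{equation}\label{eq:gronwall}
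\norm{w(t)}_X\le\exp\bigl(C\norm{\ell\ell''}_{L_1(0,\tau)}\bigr)\norm{w_0}_X .
\end{equation}
The solution $u$ is defined by \eqref{eq:gauge}. It is continuous when $u_0\in H_0^1(0,1)$. The solution with initial value $v_0$ is denoted by $v$.

Put
\[
d(u_0,v_0)=\min_{|\zeta|=1}\norm{u_0-\zeta v_0},\qquad
\KK_M=\bigl\{u_0\in H_0^1(0,1):\norm{u_0'}\le M\norm{u_0}\bigr\}.
\]
We call \eqref{Smov} \emph{phaseless observable in time} $\tau'\le\tau$ if for every $M$ there is $k>0$ such that
\begin{equation}\label{eq:def}
\int_0^{\tau'}\bigl(|u(a,t)|-|v(a,t)|\bigr)^2dt\;\ge\;k\,d(u_0,v_0)^2
\qquad\text{for all }u_0,v_0\in\KK_M .
\end{equation}
Any two elements of $H_0^1(0,1)$ lie in a common $\KK_M$. So this property implies that $|u(a,\cdot)|$ determines $u_0$ within $H_0^1(0,1)$, up to a constant phase.

\subsubsection*{Results on pure states}

For a linear wall $\ell(t)=1+\varepsilon t$ we set $\alpha=a\varepsilon/\pi$ and consider the condition
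\begin{equation}\label{H}\tag{H}
0<|\alpha|<1\qquad\text{or}\qquad\alpha\notin\QQ .
\end{equation}

\begin{theorem}\label{thm:linear}
Let $\ell(t)=1+\varepsilon t$ belong to $\WW$ and satisfy \eqref{H}. For every $M$ there are $k,K>0$ such that
\[
k\,d(u_0,v_0)^2\;\le\;\int_0^\tau\bigl(|u(a,t)|-|v(a,t)|\bigr)^2dt\;\le\;K\,d(u_0,v_0)^2
\qquad\text{for all }u_0,v_0\in\KK_M .
\]
Moreover, the lower estimate holds with a common constant for all walls in a neighbourhood of $\ell$ in $\WW$. This neighbourhood may depend on $M$.
\end{theorem}

\begin{corollary}
Let $\ell(t)=1+\varepsilon t$ with $0<\varepsilon\le\pi$. Then \eqref{Smov} is phaseless observable at every $a\in(0,1)$ and in every positive time.
\end{corollary}

\begin{theorem}\label{thm:generic}
For fixed $a$ and $\tau$, there is a dense $G_\delta$ set of walls $\ell\in\WW$ for which \eqref{Smov} is phaseless observable in every time $\tau'\in(0,\tau]$.
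\end{theorem}

The next statement covers the linear walls excluded by \eqref{H}. It also shows that the interior point cannot be replaced by the two Neumann observations.

\begin{proposition}\label{prop:limits}
Let $\ell(t)=1+\varepsilon t$ belong to $\WW$.
\begin{enumerate}[(i)]
\item If $\alpha\in\ZZ$, in particular if the wall is at rest, there are non-proportional unit vectors $u_0,v_0\in H_0^1(0,1)$ with $|u(a,t)|=|v(a,t)|$ for all $t$.
\item Let $\alpha\in\QQ\setminus\ZZ$. Suppose that $u_0,v_0\in H_0^1(0,1)$ satisfy $|u(a,\cdot)|=|v(a,\cdot)|$ on $(0,\tau)$ and $d(u_0,v_0)>0$. Then both are finite combinations of the modes
\[
e_n(x)=\sqrt2\,e^{i\varepsilon x^2/4}\sin(n\pi x),\qquad n\ge1 .
\]
\item For every $\varepsilon$ there are non-proportional smooth unit vectors $u_0,v_0\in H_0^1(0,1)$ such that $|u_x|=|v_x|$ at both walls for all $t$.
\end{enumerate}
\end{proposition}

We do not know whether exceptional pairs as in (ii) exist when $|\alpha|>1$. We also leave open whether $k$ can be chosen independent of $M$, and whether uniqueness extends to all data in $L_2(0,1)$.

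\subsubsection*{Mixed states}

A \emph{mixture} is an operator $\rho=\sum_jp_j\langle\cdot,u_{0,j}\rangle u_{0,j}$. Here the $u_{0,j}\in H_0^1(0,1)$ have $L_2$ norm one, $p_j\ge0$, $\sum p_j=1$, and the energy $\sum p_j\norm{u_{0,j}'}^2$ is finite. The mixture is called finite if the sum can be taken finite. Its density at $a$ is
\[
P_\rho(t)=\sum_jp_j|u_j(a,t)|^2 .
\]
This is the value at $(a,a)$ of the continuous kernel of the evolved operator, so it depends only on $\rho$, and does so linearly.

\begin{theorem}\label{thm:mixed}
Let $\ell(t)=1+\varepsilon t$ belong to $\WW$, with $\varepsilon\neq0$.
\begin{enumerate}[(i)]
\item The map $\rho\mapsto P_\rho|_{(0,\tau)}$ is injective on the set of all finite mixtures if and only if $\alpha$ is irrational.
\item It is never injective on the set of all mixtures.
\end{enumerate}
\end{theorem}

\subsubsection*{Products of gap series}

Let $\Lambda$ be a strictly increasing sequence of real numbers whose consecutive differences tend to infinity. For $p=1,2$ let $\EE_p$ be the space of series $f(\sigma)=\sum_{\lambda\in\Lambda}f_\lambda e^{i\lambda\sigma}$ with $\norm f_p:=(\sum|f_\lambda|^p)^{1/p}<\infty$.

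\begin{theorem}\label{thm:gap}
Let $f_1,\dots,f_r,g_1,\dots,g_r\in\EE_1$, and suppose that $\Phi=\sum_{j=1}^rf_j\overline{g_j}$ vanishes on a nonempty open interval $I$.
\begin{enumerate}[(i)]
\item If $g_1,\dots,g_r$ are linearly independent, then $f_{j,\lambda}=O(e^{-\delta\lambda})$ for some $\delta>0$ and all $j$.
\item In all cases, $\Phi$ vanishes on $\RR$.
\end{enumerate}
\end{theorem}

Fabry's classical theorem deduces exponential decay of the coefficients from analyticity of a gap series near one real point. In (i) a local Hermitian relation takes the place of analyticity.

\section{Proof of the main results}

\subsection{Two lemmas on gap series}

We use the inequalities of Ingham \cite{Ingham} and Haraux \cite{Haraux}, see also \cite[Theorems A and B]{JK}. For every bounded interval $J$ of positive length, the series in $\EE_2$ converge in $L_2(J)$, and there is $B_J$ such that
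\begin{equation}\label{eq:ingham}
B_J^{-1}\norm f_2\le\norm f_{L_2(J)}\le B_J\norm f_2,\qquad f\in\EE_2 .
\end{equation}
In particular a nonzero element of $\EE_2$ vanishes on no interval.

A translation of $\Lambda$ does not change the products $f\overline g$. In this subsection and the next we therefore assume $\Lambda\subset[0,\infty)$. We identify a series with its sequence of coefficients, and denote by $Q_R$ the projection onto the frequencies $\lambda>R$. The Fourier transform is $\widehat\psi(\xi)=\int\psi(\sigma)e^{-i\xi\sigma}d\sigma$.

For $\psi\in C_c(\RR)$ we define two matrices indexed by $\Lambda\times\Lambda$:
\[
T_\psi(\lambda,\mu)=\widehat\psi(\lambda-\mu)\mathbf 1_{\lambda\ne\mu},\qquad
H_\psi(\lambda,\mu)=\widehat\psi(\lambda+\mu).
\]
For $f\in\EE_2$ and $\lambda\in\Lambda$, termwise integration gives
\begin{equation}\label{eq:TH}
\widehat{\psi f}(\lambda)=\widehat\psi(0)f_\lambda+\sum_\mu T_\psi(\lambda,\mu)f_\mu,\qquad
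\widehat{\psi\overline f}(\lambda)=\sum_\mu H_\psi(\lambda,\mu)\overline{f_\mu}.
\end{equation}

\begin{lemma}\label{lem:schur}
Let $\psi(\sigma)=\chi(\sigma)\sum_kp_ke^{i\nu_k\sigma}$, where $\chi\in C_c^\infty(\RR)$, $\nu_k\in\RR$ and $\sum|p_k|<\infty$. Then $T_\psi$ and $H_\psi$ are bounded on $l^1(\Lambda)$ and on $l^2(\Lambda)$. On both spaces the norms of $T_\psi Q_R$ and $H_\psi Q_R$ tend to zero as $R\to\infty$.
\end{lemma}

\begin{proof}
We have $\widehat\psi=\sum p_k\widehat\chi(\cdot-\nu_k)$. Since $\widehat\chi$ decays rapidly and $\Lambda$ is uniformly separated, $\sum_\lambda|\widehat\chi(\xi\pm\lambda)|$ is bounded uniformly in $\xi\in\RR$. Hence the absolute row and column sums of both matrices are bounded. For fixed $\nu$,
\[
\sum_{\lambda\neq\mu}|\widehat\chi(\lambda-\mu-\nu)|+\sum_\lambda|\widehat\chi(\lambda+\mu-\nu)|\longrightarrow0
\qquad(\mu\in\Lambda,\ \mu\to\infty),
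\]
because in each sum the arguments are uniformly separated and their distance to the origin tends to infinity. By dominated convergence in $k$, the absolute sum of the column $\mu$ tends to zero as $\mu\to\infty$, for both matrices.

The norm of a matrix on $l^1$ is the supremum of its absolute column sums. By Schur's test, its norm on $l^2$ is at most the geometric mean of this supremum and the corresponding one for rows. The lemma follows.
\end{proof}

\begin{lemma}\label{lem:regularity}
Let $F\in\EE_1\setminus\{0\}$ and $h\in\EE_2$. If $\Re(h\overline F)=0$ almost everywhere on a nonempty open interval $I$, then $h\in\EE_1$.
\end{lemma}

\begin{proof}
Take $0\le\chi\in C_c^\infty(I)$, $\chi\ne0$, and put $\psi_1=\chi|F|^2$, $\psi_2=\chi F^2$. Then $\psi_1h+\psi_2\overline h=0$, and $\kappa=\widehat{\psi_1}(0)$ is positive. By \eqref{eq:TH}, the coefficient sequence $c$ of $h$ satisfies $c=Ac$, where $A$ is the real-linear map
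\[
Ac=-\kappa^{-1}\bigl(T_{\psi_1}c+H_{\psi_2}\overline c\bigr).
\]
By Lemma~\ref{lem:schur} we can choose $R$ so that $AQ_R$ has norm at most $1/2$ on both $l^1$ and $l^2$. The sequence $(1-Q_R)c$ has finite support, so $b:=c-AQ_Rc=A(1-Q_R)c$ belongs to $l^1$. The Neumann series $c=\sum_{n\ge0}(AQ_R)^nb$ therefore converges in $l^1$.
\end{proof}

\subsection{Weighted estimates}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
In the first three steps the $g_j$ are assumed to be linearly independent. Fix a bounded open interval $J$ with $\overline J\subset I$, and a nonzero $\chi\in C_c^\infty(J)$ with $0\le\chi\le1$.

\smallskip
\emph{Step 1: a lower bound up to low frequencies.} Put $\psi_{jk}=\chi\overline{g_j}g_k$. The Hermitian form
\[
\sum_{j,k}\widehat{\psi_{jk}}(0)\,\xi_j\overline{\xi_k}=\int\chi\Bigl|\sum_j\xi_j\overline{g_j}\Bigr|^2d\sigma
\]
is positive definite by \eqref{eq:ingham}. Let $\gamma>0$ be its least eigenvalue. For $h=(h_1,\dots,h_r)\in\EE_2^r$, write $\norm h_2^2=\sum\norm{h_j}_2^2$. By \eqref{eq:TH},
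\[
\int\chi\Bigl|\sum_jh_j\overline{g_j}\Bigr|^2d\sigma
\;\ge\;\gamma\norm h_2^2-\sum_{j,k}\norm{T_{\psi_{jk}}h_j}_2\norm{h_k}_2 .
\]
For large $R$, Lemma~\ref{lem:schur} bounds the last sum by $\frac\gamma2\norm h_2^2+C\norm{(1-Q_R)h}_2\norm h_2$. Hence there are $C_0$ and $R$ such that
\begin{equation}\label{eq:coercive}
\norm h_2\le C_0\Bigl\|\sum_jh_j\overline{g_j}\Bigr\|_{L_2(J)}+C_0\norm{(1-Q_R)h}_2
\qquad\text{for all }h\in\EE_2^r .
\end{equation}

\emph{Step 2: bounded weights that act locally.} Let
\[
S(\xi)=1+\frac14\int_0^\xi\frac{1-\cos x}{x^2}\,dx .
\]
Then $|S-1|\le\pi/8<1/2$ and $0\le S'\le S'(0)=1/8$. Being bounded, $S$ is the Fourier transform of a tempered distribution $\vartheta$. Since $S'$ is the Fourier transform of $\frac18(1-|\sigma|)_+$, we have $-i\sigma\vartheta=\frac18(1-|\sigma|)_+$. Thus $\vartheta$ is supported in $[-1,1]$.

For $\eta>0$ and an integer $N\ge1$, define
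\[
W_N(\xi)=S(\eta\xi/N)^N .
\]
This function is positive and bounded. It is the Fourier transform of the $N$-fold convolution $\vartheta_N$ of a dilate of $\vartheta$, and $\vartheta_N$ is supported in $[-\eta,\eta]$. Moreover
\begin{equation}\label{eq:weights}
W_N(0)=1,\qquad0\le(\log W_N)'\le\eta,\qquad\lim_{N\to\infty}W_N(\xi)=e^{\eta\xi/8}.
\end{equation}
In particular,
\begin{equation}\label{eq:shift}
0\le W_N(\lambda)-W_N(\lambda-\mu)\le(1-e^{-\eta\mu})\,W_N(\lambda)\qquad\text{for }\mu\ge0 .
\end{equation}

\emph{Step 3: exponential decay.} By dominated convergence,
\[
\omega(\eta):=\sum_j\sum_{\mu\in\Lambda}|g_{j,\mu}|(1-e^{-\eta\mu})\longrightarrow0\qquad(\eta\to0).
\]
Fix $\eta>0$ such that $\overline J+[-\eta,\eta]\subset I$ and $C_0B_J\,\omega(\eta)\le1/2$. This choice does not depend on $N$. Since $\Phi=0$ on $I$, we have on $J$
\[
0=\vartheta_N*\Phi=\sum_j\sum_{\lambda,\mu}W_N(\lambda-\mu)f_{j,\lambda}\overline{g_{j,\mu}}\,e^{i(\lambda-\mu)\sigma}.
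\]
The termwise computation is justified because the series of $\Phi$ converges uniformly and convolution with $\vartheta_N$ is continuous on distributions.

Let $h_j=\sum_\lambda W_N(\lambda)f_{j,\lambda}e^{i\lambda\sigma}$. It belongs to $\EE_1$, as $W_N$ is bounded. Subtracting the last identity from $\sum h_j\overline{g_j}$, we get on $J$
\[
\sum_jh_j\overline{g_j}=\sum_j\sum_\mu\overline{g_{j,\mu}}\,e^{-i\mu\sigma}
\sum_\lambda\bigl(W_N(\lambda)-W_N(\lambda-\mu)\bigr)f_{j,\lambda}e^{i\lambda\sigma}.
\]
We apply \eqref{eq:ingham} and \eqref{eq:shift} to each inner sum, and obtain
\[
\Bigl\|\sum_jh_j\overline{g_j}\Bigr\|_{L_2(J)}\le B_J\,\omega(\eta)\norm h_2 .
\]
This term can be absorbed into the left side of \eqref{eq:coercive}. Together with \eqref{eq:weights}, this gives
\[
\norm h_2\le2C_0\norm{(1-Q_R)h}_2\le2C_0e^{\eta R}\norm{(f_1,\dots,f_r)}_2 .
\]
The right side is independent of $N$. Fatou's lemma yields $\sum_{j,\lambda}e^{\eta\lambda/4}|f_{j,\lambda}|^2<\infty$, which proves (i).

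\smallskip
\emph{Step 4: proof of (ii).} Suppose that $\Phi\not\equiv0$, and represent it on $\RR$ as a sum of products with $r$ minimal. Both families $(f_j)$ and $(g_j)$ are then linearly independent, since a linear relation would allow us to remove a term. Apply (i) to $\Phi$ and to $\overline\Phi$. It follows that all $f_j$ and $g_j$ are real analytic on $\RR$, and hence so is $\Phi$. As $\Phi$ vanishes on $I$, this is a contradiction.
\end{proof}

\subsection{Uniqueness for linear moving walls}

Let $\ell(t)=1+\varepsilon t$ with $\varepsilon\ne0$, and write $u_0=\sum a_ne_n$. Then $s(t)=t/\ell(t)$ and
\[
w(y,t)=\sqrt2\sum_{n\ge1}a_ne^{-in^2\pi^2t/\ell(t)}\sin(n\pi y).
\]
We introduce the new time $\sigma=\pi^2/(\varepsilon\ell(t))$, which maps $[0,\tau]$ diffeomorphically onto a compact interval. It satisfies $-\pi^2t/\ell(t)=\sigma-\pi^2/\varepsilon$ and $\pi a/\ell(t)=\alpha\sigma$. Therefore $w(a/\ell(t),t)=f(\sigma)$, where
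\begin{equation}\label{eq:signal}
f(\sigma)=\sum_{n\ge1}b_n\bigl(e^{i\lambda_n\sigma}-e^{i\lambda_{-n}\sigma}\bigr),\qquad
\lambda_n=n^2+\alpha n,\qquad b_n=\frac{a_ne^{-in^2\pi^2/\varepsilon}}{i\sqrt2}.
\end{equation}
We call a series of this form a \emph{signal}, and write $b_n(f)$ for the coefficient of its $n$-th mode. We have $|u(a,t)|^2=|f(\sigma)|^2/\ell(t)$. Replacing $\alpha$ by $-\alpha$ in \eqref{eq:signal} only changes the sign of $f$.

If $\alpha\notin\ZZ$, there is $c>0$ such that, for integers $n\neq m$,
\[
|\lambda_n-\lambda_m|=|n-m|\,|n+m+\alpha|\ge c\,|n-m|(1+|n+m|)\ge c\,(|n|+|m|).
\]
So the $\lambda_n$, $n\ne0$, are distinct and can be arranged as a sequence $\Lambda$ with gaps tending to infinity. Data in $L_2(0,1)$ give signals in $\EE_2$. Data in $H_0^1(0,1)$ give signals in $\EE_1$, since then $\sum n^2|a_n|^2<\infty$.

\begin{lemma}\label{lem:irrational}
Let $\alpha\notin\QQ$, and let $f_j,g_j\in\EE_1$ be signals such that $\sum_{j=1}^rf_j\overline{g_j}$ vanishes on a nonempty open interval. Then $\sum_jb_n(f_j)\overline{b_m(g_j)}=0$ for all $n,m\ge1$.
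\end{lemma}

\begin{proof}
By Theorem~\ref{thm:gap} the sum vanishes on $\RR$. It is an absolutely convergent exponential series, so taking mean values shows that the total coefficient of each frequency is zero. Suppose that $\lambda_p-\lambda_q=\lambda_n-\lambda_{-m}$. As $\alpha$ is irrational, $p-q=n+m\ne0$ and $p^2-q^2=n^2-m^2$. Hence $(p,q)=(n,-m)$. The coefficient of this frequency is therefore $-\sum_jb_n(f_j)\overline{b_m(g_j)}$.
\end{proof}

\subsubsection{Pure states}

\begin{proposition}\label{prop:unique}
Let $\alpha\notin\ZZ$. Suppose that $F,G\in\EE_1$ are signals, linearly independent over $\mathbb C$, and that $F\overline G$ is real on a nonempty open interval. Then $\alpha$ is rational, $|\alpha|>1$, and $F$ and $G$ are finite sums.
\end{proposition}

\begin{proof}
We apply Theorem~\ref{thm:gap} to $F\overline G-G\overline F$. It shows that $F\overline G$ is real on $\RR$, and that the coefficients of $F$ and $G$ decay exponentially.

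\smallskip
\emph{The number $\alpha$ is rational.} Otherwise Lemma~\ref{lem:irrational} gives $b_n(F)\overline{b_m(G)}=b_n(G)\overline{b_m(F)}$ for all $n,m$. Choosing $m$ with $b_m(F)\neq0$, we see that $G$ is a multiple of $F$, which is excluded.

\smallskip
\emph{The sums are finite.} Write $\alpha=p/q$ with $q\ge1$, and put $z=e^{i\sigma/q}$. Then $F$ and $G$ are Laurent series in $z$ with finitely many negative powers. By the exponential decay, they are meromorphic in a disc of radius greater than one. The quotient $G/F$ is real on the unit circle, away from its poles. By reflection it extends meromorphically to the Riemann sphere, so it is rational.

Thus $QG=PF$ for polynomials $P,Q$. These are linearly independent because $G/F$ is not constant. For large $\lambda\in\Lambda$, the distance from $q\lambda$ to the rest of $q\Lambda$ exceeds the degrees of $P$ and $Q$. Comparing the blocks of powers that begin at $z^{q\lambda}$ gives $G_\lambda Q=F_\lambda P$. Hence $F_\lambda=G_\lambda=0$ for all large $\lambda$.

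\smallskip
\emph{We have $|\alpha|>1$.} If not, we may assume $0<\alpha<1$. Then
\[
\lambda_{-1}<\lambda_1<\lambda_{-2}<\lambda_2<\cdots .
\]
For a nonzero finite signal $f$, let $m_f\le n_f$ be its lowest and highest modes. Two such signals $f,g$ satisfy
\[
f=b\,e^{i\lambda_{n_f}\sigma}\bigl(1-e^{-2i\alpha n_f\sigma}+\cdots\bigr),\qquad
\overline g=b'e^{-i\lambda_{-m_g}\sigma}\bigl(1-e^{-2i\alpha m_g\sigma}+\cdots\bigr),
\]
where $bb'\neq0$ and the dots stand for terms of still lower frequency. The two second terms have the same sign, so they cannot cancel in the product. Consequently:
\begin{equation}\label{eq:top}
\begin{array}{l}
\text{the highest frequency of $f\overline g$ is $\lambda_{n_f}-\lambda_{-m_g}$,}\\
\text{and the next one is lower by exactly $2\alpha\min(n_f,m_g)$.}
\end{array}
\end{equation}

By symmetry assume $m:=m_F\le m_G$. Put $\zeta=b_m(G)/b_m(F)$ and $D=G-\zeta F$. Then $D\neq0$ and $m_D>m$.

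Suppose that $\zeta\notin\RR$. Then $D^*=G-\overline\zeta F$ has lowest mode $m$. Since $F\overline G$ is real, $|D|^2=|D^*|^2$. The second part of \eqref{eq:top} gives $m_D=m$, a contradiction.

Suppose that $\zeta\in\RR$. Then $F\overline D=D\overline F$. The first part of \eqref{eq:top} gives $\lambda_{n_F}-\lambda_{n_D}=\lambda_{-m_D}-\lambda_{-m}>0$, so $n_F>n_D\ge m_D>m$. The second part now gives
\[
m_D=\min(n_F,m_D)=\min(n_D,m)=m,
\]
again a contradiction.
\end{proof}

\begin{corollary}\label{cor:kernel}
Assume \eqref{H}. Let $F\in\EE_1\setminus\{0\}$ and $h\in\EE_2$ be signals with $\Re(h\overline F)=0$ almost everywhere on a nonempty open interval. Then $h=i\theta F$ for some $\theta\in\RR$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:regularity}, $G=ih$ belongs to $\EE_1$. The product $F\overline G$ is real on the interval. Proposition~\ref{prop:unique} and \eqref{H} force $h=\zeta F$ for some $\zeta\in\mathbb C$. Then $|F|^2\Re\zeta=0$ on the interval, so $\Re\zeta=0$.
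\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
In (i) and (iii) it is enough to find non-proportional data of equal norm.

(i) Let first $\varepsilon=0$. If $\sin(n\pi a)=0$ for some $n\ge1$, take $\sin(n\pi x)$ and $\sin(2n\pi x)$. Otherwise take
\[
\frac{\sin\pi x}{\sin\pi a}\pm i\,\frac{\sin5\pi x}{\sin5\pi a}+\frac{\sin7\pi x}{\sin7\pi a}.
\]
The moduli of the two solutions at $a$ are $|2\cos(24\pi^2t)\pm i|$, and these are equal.

Now let $\alpha=m$ be a nonzero integer, which we may assume positive, and put $z=e^{2im^2\sigma}$. The mode $n=jm$ contributes $z^{j(j+1)/2}-z^{j(j-1)/2}$ to \eqref{eq:signal}. The choices $(1,1,-1,-1)$ and $(1,1,1,-1)$ for $(b_{2m},b_{3m},b_{4m},b_{5m})$, with all other $b_n$ zero, give
\[
f=-z+2z^6-z^{15},\qquad g=-z+2z^{10}-z^{15}=z^{16}\,\overline f .
\]
Thus $|f|=|g|$.

(ii) Let $f,g$ be the signals of $u_0,v_0$. If they were linearly dependent, then $|f|=|g|$ on an interval and \eqref{eq:ingham} would give $d(u_0,v_0)=0$. So $F=f+g$ and $G=i(f-g)$ are independent. Since $\Im(F\overline G)=|g|^2-|f|^2$, Proposition~\ref{prop:unique} applies.

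(iii) Take $w_0=\sin\pi y\pm\frac i5\sin5\pi y+\frac17\sin7\pi y$. At both walls we find
\[
|u_x|=\pi\ell(t)^{-3/2}\,\bigl|2\cos(24\pi^2s(t))\pm i\bigr|,
\]
which does not depend on the sign.
\end{proof}

\begin{remark}\label{rem:resonant}
If $\alpha=m$ is a positive integer, the choice $b_m=b_{2m}=\dots=b_{Nm}=1$ gives the bounded signal $z^{N(N+1)/2}-1$, while $\norm{u_0}^2=2N$. So \eqref{eq:linear-obs} fails for these values, and they have to be excluded from \cite[Theorem 2.5]{Hoang}. The same obstruction appears in \cite[Proposition 3.3]{JK}. It does not occur for $0<\varepsilon\le\pi$.
\end{remark}

\subsubsection{Mixed states}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
(i) Let $\alpha$ be irrational, and let $\rho,\rho'$ be finite mixtures with $P_\rho=P_{\rho'}$ on $(0,\tau)$. Write $\rho-\rho'=\sum_{j=1}^r\theta_j\langle\cdot,u_{0,j}\rangle u_{0,j}$ with real $\theta_j$ and $u_{0,j}\in H_0^1(0,1)$. The signals $f_j$ of the $u_{0,j}$ satisfy $\sum\theta_j|f_j|^2=0$ on an interval. By Lemma~\ref{lem:irrational},
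\[
\sum_j\theta_jb_n(f_j)\overline{b_m(f_j)}=0\qquad\text{for all }n,m\ge1 .
\]
Up to nonzero factors, these numbers are the matrix entries of $\rho-\rho'$ in the basis $(e_n)$. Hence $\rho=\rho'$.

Now let $\alpha=p/q$. Extend $\rho\mapsto P_\rho$ linearly to the Hermitian operators $H$ on the span of $e_1,\dots,e_N$. Then $\ell(t)P_H(t)$ is a trigonometric polynomial in $\sigma$, with frequencies among the numbers
\[
\lambda_n-\lambda_m=q^{-1}(n-m)\bigl(q(n+m)+p\bigr),\qquad|n|,|m|\le N .
\]
Erd\H os \cite{Erdos} proved that the number of distinct products of two integers in $[1,X]$ is $o(X^2)$. So there are only $o(N^2)$ such frequencies. The Hermitian operators of trace zero form a real space of dimension $N^2-1$. For large $N$, it therefore contains some $H\neq0$ with $P_H=0$. The positive and negative parts of $H$, divided by their common trace, are distinct finite mixtures with the same density at $a$.

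(ii) The set $Y=\{a/\ell(t):0\le t\le\tau\}$ is a compact subset of $(0,1)$. Choose a nonzero real function $\varphi\in C^\infty(\RR)$ that is even, $1$-periodic, of mean zero, and vanishes on $Y\cup\{0\}$. Such a function can be supported in a small neighbourhood of $\ZZ$. Write $\varphi(y)=\sum_{n\ge1}\theta_n\cos(2\pi ny)$. The $\theta_n$ are real and decay rapidly, and $\sum\theta_n=\varphi(0)=0$. Hence
\[
2\sum_{n\ge1}\theta_n\sin^2(n\pi y)=-\varphi(y)=0\qquad\text{for }y\in Y .
\]
The mode $e_n$ has density $2\ell(t)^{-1}\sin^2(n\pi a/\ell(t))$ at $a$. So the two mixtures of the $e_n$ with weights proportional to $\max(\theta_n,0)$ and $\max(-\theta_n,0)$ are distinct, have finite energy, and have the same density at $a$ on $[0,\tau]$.
\end{proof}

\subsection{Admissibility near a linear wall}

For $\ell\in\WW$ and $w_0\in H_0^1(0,1)$, let $w$ solve \eqref{Sfix} and put
\[
(O_\ell w_0)(t)=w\bigl(a/\ell(t),t\bigr).
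\]
By \eqref{eq:gauge}, $u(a,t)$ is the product of $(O_\ell w_0)(t)$ and a factor of modulus $\ell(t)^{-1/2}$ that does not depend on the solution.

\begin{lemma}\label{lem:admissible}
Let $\ell_j\to\ell_*$ in $\WW$, where $\ell_*(t)=1+\varepsilon t$ and $\alpha\notin\ZZ$. Write $O_j=O_{\ell_j}$ and $O=O_{\ell_*}$. For large $j$, the $O_j$ extend to uniformly bounded operators from $L_2(0,1)$ to $L_2(0,\tau)$. Moreover:
\begin{enumerate}[(a)]
\item If $h_j\rightharpoonup h$ in $L_2(0,1)$, then $O_jh_j\rightharpoonup Oh$ in $L_2(0,\tau)$.
\item If $h_j\rightharpoonup0$ in $L_2(0,1)$ and $\norm{h_j}=1$, then for every $\psi\in C[0,\tau]$
\[
\int_0^\tau\psi\,|O_jh_j|^2dt\to\int_0^\tau\psi\,dt,\qquad\int_0^\tau\psi\,(O_jh_j)^2dt\to0 .
\]
\item If $F_j\rightharpoonup F$ in $H_0^1(0,1)$, then $O_jF_j\to OF$ uniformly on $[0,\tau]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first leave out the potential. Expand $h=\sum_{n\ne0}c_ne^{in\pi y}$ with $c_{-n}=-c_n$, so that $\norm h^2=\sum|c_n|^2$. With $s_j(t)=\int_0^t\ell_j^{-2}$, put
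\[
(O_j^0h)(t)=\bigl[U(s_j(t))h\bigr]\bigl(a/\ell_j(t)\bigr)=\sum_{n\neq0}c_ne^{i\phi_{j,n}(t)},\qquad
\phi_{j,n}=-n^2\pi^2s_j+\frac{n\pi a}{\ell_j}.
\]
Then $\phi_{j,n}'=-\pi^2\ell_j^{-2}(n^2+n\alpha_j)$, where $\alpha_j=a\ell_j'/\pi$. The functions $\alpha_j$ converge uniformly to $\alpha$, and their derivatives are bounded in $L_1$. For large $j$ we thus have $|m+\alpha_j(t)|\ge c(1+|m|)$ for all $m\in\ZZ$ and all $t$.

Let $\psi\in C^1[0,\tau]$. For a phase $\phi$ without critical points, integration by parts gives
\[
\Bigl|\int_0^\tau\psi e^{i\phi}dt\Bigr|\le2\norm{\psi/\phi'}_{L_\infty}+\norm{(\psi/\phi')'}_{L_1}.
\]
It follows, uniformly for large $j$ and for all $n,m\in\ZZ$, that
\begin{align}
\Bigl|\int_0^\tau\psi\,e^{i(\phi_{j,n}-\phi_{j,m})}dt\Bigr|&\le\frac{C_\psi}{|n-m|(1+|n+m|)}\qquad(n\ne m),\label{eq:osc1}\\
\Bigl|\int_0^\tau\psi\,e^{i(\phi_{j,n}+\phi_{j,m})}dt\Bigr|&\le\frac{C_\psi}{1+n^2+m^2}.\label{eq:osc2}
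\end{align}
In \eqref{eq:osc2} we integrate by parts only when $n^2+m^2$ is large, and use the trivial bound otherwise. Both right sides are square summable in $(n,m)$. Taking $\psi=1$ in \eqref{eq:osc1} and using Cauchy--Schwarz, we see that the $O_j^0$ are uniformly bounded from $L_2(0,1)$ to $L_2(0,\tau)$. They are also uniformly bounded from $H_0^1(0,1)$ to $C[0,\tau]$.

Let $w_j$ solve \eqref{Sfix} for the wall $\ell_j$ and the initial value $w_0$. By \eqref{eq:duhamel},
\[
\bigl((O_j-O_j^0)w_0\bigr)(t)=-\tfrac i4\int_0^t\ell_j(r)\ell_j''(r)\,\Bigl(O_j^0\,U(-s_j(r))\bigl[y^2w_j(r)\bigr]\Bigr)(t)\,dr .
\]
By Minkowski's inequality and \eqref{eq:gronwall}, the norm of $O_j-O_j^0$ between either pair of spaces is at most $C\norm{\ell_j''}_{L_1}$. This tends to zero. The uniform bound follows, and it remains to prove (a)--(c) for $O_j^0$. Note that for fixed $n$ the phase $\phi_{j,n}$ converges uniformly to the corresponding phase of $O$.

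(a) By \eqref{eq:osc1} with $m=0$ and dominated convergence, the sequences $(\int\psi e^{i\phi_{j,n}}dt)_{n\ne0}$ converge in $l^2$. Hence $\int\psi\,O_j^0h_j\,dt\to\int\psi\,Oh\,dt$ for $\psi\in C^1[0,\tau]$. Such $\psi$ are dense in $L_2(0,\tau)$.

(b) Let $c_{j,n}$ be the coefficients of $h_j$. The arrays $(|c_{j,n}c_{j,m}|)_{n,m}$ have norm one in $l^2$ and tend to zero pointwise, hence weakly. Expand the two integrals. For $\psi\in C^1$, \eqref{eq:osc1} and \eqref{eq:osc2} show that all contributions tend to zero, except the diagonal of the first integral. That diagonal equals $\int\psi\,dt$. Continuous $\psi$ are handled by uniform approximation.

(c) The coefficients of $F_j$ converge pointwise, and $\sum n^2|c_{j,n}|^2$ is bounded. So they converge in $l^1$, which gives the claim.
\end{proof}

\subsection{Phaseless observability}

\begin{proposition}\label{prop:linearised}
Let $\ell_*(t)=1+\varepsilon t$ belong to $\WW$ and satisfy \eqref{H}, and let $M>0$. There are a neighbourhood $\mathcal V$ of $\ell_*$ in $\WW$ and a constant $C$ such that
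\[
\norm F\,\norm h\le C\,\bigl\|\Re\bigl(O_\ell h\,\overline{O_\ell F}\bigr)\bigr\|_{L_2(0,\tau)}
\]
for all $\ell\in\mathcal V$, $F\in\KK_M$ and $h\in H_0^1(0,1)$ with $\Im\langle h,F\rangle=0$.
\end{proposition}

\begin{proof}
Otherwise there are $\ell_j\to\ell_*$, $F_j\in\KK_M$ and $h_j$ with
\[
\norm{F_j}=\norm{h_j}=1,\qquad\Im\langle h_j,F_j\rangle=0,\qquad
\Re\bigl(O_jh_j\,\overline{O_jF_j}\bigr)\to0\ \text{ in }L_2(0,\tau).
\]
Passing to a subsequence, we have $h_j\rightharpoonup h$ in $L_2$ and $F_j\rightharpoonup F$ in $H_0^1$. Then $F_j\to F$ in $L_2$, so $\norm F=1$ and $\Im\langle h,F\rangle=0$. The uniform bound and part (c) of Lemma~\ref{lem:admissible} give
\begin{equation}\label{eq:tozero}
\Re\bigl(O_jh_j\,\overline{OF}\bigr)\to0\quad\text{in }L_2(0,\tau).
\end{equation}
By part (a), $\Re(Oh\,\overline{OF})=0$. In the variable $\sigma$, the functions $OF$ and $Oh$ are signals in $\EE_1$ and $\EE_2$ respectively. Corollary~\ref{cor:kernel} gives $h=i\theta F$, and $\theta=\Im\langle h,F\rangle=0$.

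Thus $h_j\rightharpoonup0$, and part (b) yields
\begin{align*}
2\int_0^\tau\bigl(\Re(O_jh_j\,\overline{OF})\bigr)^2dt
&=\int_0^\tau|OF|^2|O_jh_j|^2dt+\Re\int_0^\tau\overline{OF}^{\,2}(O_jh_j)^2dt\\
&\longrightarrow\int_0^\tau|OF|^2dt .
\end{align*}
The limit is positive by \eqref{eq:ingham}. This contradicts \eqref{eq:tozero}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The upper estimate follows from \eqref{eq:ingham} and the inequality $\bigl||u|-|v|\bigr|\le|u-\zeta v|$ for $|\zeta|=1$.

For the lower estimate, put $M'=M+|\varepsilon|+1$. Let $\mathcal V$ be given by Proposition~\ref{prop:linearised} for the bound $2M'$. We shrink $\mathcal V$ so that it is bounded in $H^2$ and $|\ell'(0)-\varepsilon|\le1$ on $\mathcal V$.

Let $\ell\in\mathcal V$, and let $u_0,v_0\in\KK_M$ be not both zero. After multiplying $v_0$ by a unimodular constant, we may assume $\langle u_0,v_0\rangle\ge0$. The corresponding data $w_0,\widetilde w_0$ of \eqref{Sfix} lie in $\KK_{M'}$. Set $F=w_0+\widetilde w_0$ and $h=w_0-\widetilde w_0$. Then
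\[
\norm h=d(u_0,v_0),\qquad\Im\langle h,F\rangle=0,\qquad\norm F\ge\max(\norm{w_0},\norm{\widetilde w_0}).
\]
Hence $\norm{w_0'}+\norm{\widetilde w_0'}\le2M'\norm F$. In particular $F\in\KK_{2M'}$. By \eqref{eq:gronwall} we also have $|O_\ell w_0|+|O_\ell\widetilde w_0|\le C\norm F$ on $[0,\tau]$, uniformly in $\ell\in\mathcal V$. Therefore
\[
\bigl|\Re(O_\ell h\,\overline{O_\ell F})\bigr|=\bigl||O_\ell w_0|^2-|O_\ell\widetilde w_0|^2\bigr|
\le C'\norm F\,\bigl||u(a,\cdot)|-|v(a,\cdot)|\bigr| .
\]
We conclude by applying Proposition~\ref{prop:linearised} and dividing by $\norm F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
For an integer $N\ge1$, consider the walls for which \eqref{eq:def} holds with $M=N$, $\tau'=\tau/N$ and some $k>0$. Let $\mathcal O_N$ be the interior of this set in $\WW$.

Suppose that $\ell\in\WW$ agrees on $[0,\delta]$, where $0<\delta\le\tau/N$, with a linear wall satisfying \eqref{H}. Apply Theorem~\ref{thm:linear} on $(0,\delta)$. Since restriction from $H^2(0,\tau)$ to $H^2(0,\delta)$ is continuous, we get $\ell\in\mathcal O_N$.

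Such walls are dense. Indeed, given $\ell\in\WW$, define $\widetilde\ell$ by
\[
\widetilde\ell(0)=1,\qquad\widetilde\ell{}'(0)=\varepsilon,\qquad\widetilde\ell{}''=\ell''\,\mathbf 1_{(\delta,\tau)},
\]
with $a\varepsilon/\pi$ irrational. Then $\widetilde\ell\to\ell$ in $H^2$ as $\delta\to0$ and $\varepsilon\to\ell'(0)$. So each $\mathcal O_N$ is open and dense. By Baire's theorem, $\bigcap_N\mathcal O_N$ is a dense $G_\delta$ set, and it has the required property.
\end{proof}

\section{Point controllability of the dual problem}

Proposition~\ref{prop:linearised} is an observability inequality for a real-linear observation, so it has a dual form. Let $\ell(t)=1+\varepsilon t$, and fix a solution $u$ of \eqref{Smov} with $u_0\in H_0^1(0,1)\setminus\{0\}$. Add a real point potential $\gamma(t)\delta_a$ to the equation and linearise formally at $u$. This gives the control system
\begin{equation}\label{eq:dual}
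\left\{\begin{array}{ll}
iz_t+z_{xx}=\gamma(t)\,u(a,t)\,\delta_a\qquad & 0<x<\ell(t),\\
z(0,t)=z(\ell(t),t)=0 & 0\le t\le\tau,\\
z(x,\tau)=0 & 0<x<\ell(\tau),
\end{array}\right.
\end{equation}
with a single real control $\gamma\in L_2(0,\tau;\RR)$. Its solution is defined by transposition: for every solution $v$ of \eqref{Smov} with $v_0\in L_2(0,1)$,
\begin{equation}\label{eq:transposition}
\int_0^{\ell(t)}z(x,t)\overline{v(x,t)}\,dx=i\int_t^\tau\gamma(r)\,u(a,r)\overline{v(a,r)}\,dr .
\end{equation}
Under \eqref{H} this determines $z(\cdot,t)\in L_2(0,\ell(t))$, because $u(a,\cdot)$ is bounded, \eqref{eq:ingham} holds, and the flow is unitary. The choice $v=u$ shows that $\Re\langle z(\cdot,0),u_0\rangle=0$, which is the linearised conservation of mass. There is no other constraint.

\begin{corollary}
Let $\ell(t)=1+\varepsilon t$ belong to $\WW$ and satisfy \eqref{H}, and let $u_0\in H_0^1(0,1)\setminus\{0\}$. For every $z_0\in L_2(0,1)$ with $\Re\langle z_0,u_0\rangle=0$, there is $\gamma\in L_2(0,\tau;\RR)$ such that the solution of \eqref{eq:dual} satisfies $z(\cdot,0)=z_0$.
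\end{corollary}

\begin{proof}
Regard $L_2(0,1)$ as a real Hilbert space, and define a bounded operator into $L_2(0,\tau;\RR)$ by
\[
Lv_0=\Re\bigl(u(a,\cdot)\overline{v(a,\cdot)}\bigr).
\]
It vanishes on $i\RR u_0$. The orthogonal complement of this line is $E=\{v_0:\Im\langle v_0,u_0\rangle=0\}$. By Proposition~\ref{prop:linearised} and the density of $E\cap H_0^1$ in $E$, the operator $L$ is bounded below on $E$. Hence the range of $L^*$ is $E$. By \eqref{eq:transposition}, $L^*\gamma=-iz(\cdot,0)$. Finally, $-iz_0\in E$ exactly when $\Re\langle z_0,u_0\rangle=0$.
\end{proof}

In a box at rest, Beauchard and Laurent \cite{BL} obtained linearised controllability of this kind at the ground state, for distributed potentials. Here it holds along every nonzero trajectory of finite energy, in every positive time.

\end{document}
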